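# Reflected INF-clip: the price of adversarial noise and heavy tails for non-linear bandits on the simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

For non-smooth convex losses on the $n$-simplex, the clipping algorithm of Dorn et al. reaches average regret $\varepsilon$ if the adversarial noise is below about $\varepsilon^2/\sqrt n$. With $1+\alpha$ finite moments, its horizon grows as $n^{(1+\alpha)/(2\alpha)}$. For linear losses the admissible noise does not depend on $n$, and the horizon is linear in $n$. We ask whether non-linearity really costs these powers of $n$, and show that it does not.

Our algorithm samples several arms and plays the reflection of their average. This reduces non-smooth convex bandits on any polytope with $n$ vertices to a linear problem with $n$ arms. On the high-dimensional simplex it tolerates noise of order $\varepsilon^3$ and needs $O(n\varepsilon^{-(3+\alpha)/\alpha})$ rounds. Both orders are optimal for Lipschitz convex mean losses. For larger noise $\Delta$, the optimal horizon is $n^{\Theta(\Delta/\varepsilon^3)}$. Like the original algorithm, ours plays slightly outside the simplex, and we prove that this is necessary.

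## 1 Introduction

### 1.1 Linear and non-linear bandits with heavy tails

In a heavy-tailed multi-armed bandit, the losses have a moment of order $1+\alpha$ for some $\alpha\in(0,1]$. Put $r=(1+\alpha)/\alpha$. With $n$ arms and unit moments, average regret $\varepsilon$ takes order $n\varepsilon^{-r}$ rounds [1, 2]. Dorn et al. [3] approach this problem with INF-clip, a clipped version of the Implicitly Normalized Forecaster of Audibert and Bubeck [4].

They also study a non-linear problem. The losses are convex and Lipschitz in the Euclidean norm. The learner plays within distance $\tau$ of the feasible set and observes one heavy-tailed value, which an adversary may shift by at most $\Delta$. On the simplex, their Theorem 2 needs $\widetilde O(n^{r/2}\varepsilon^{-2r})$ rounds and $\Delta\lesssim\varepsilon^2/\sqrt n$.

So the two parts of [3] depend very differently on the number of arms. We ask whether the difference belongs to the problem or to the method.

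### 1.2 Algorithms for convex bandits under adversarial noise

The non-linear algorithm in [3] uses the spherical gradient estimator of Flaxman et al. [5]. On the Euclidean ball, the resulting factor $\sqrt n$ is unavoidable. Risteski and Li [6] show that, up to logarithms, polynomially many queries tolerate noise $\max\{\varepsilon^2/\sqrt n,\varepsilon/n\}$ and no more. The level $\varepsilon^2/\sqrt n$ also serves as the benchmark for mirror descent on other sets [7].

The possibility that grid search tolerates more noise on the simplex is raised in the 2023 version of [8]. In our setting, Maurey's empirical method [9] gives a Euclidean $\varepsilon$-net of size $n^{O(1/\varepsilon^2)}$. Searching it tolerates noise of order $\varepsilon$, at a cost exponential in $1/\varepsilon^2$.

Recent work treats general convex bodies, with feasible queries and no Lipschitz assumption. Bakhtiari et al. [10] obtain regret $\widetilde O(n^{3/2}\sqrt T)$ under light-tailed noise. For a fixed loss, Obozov et al. [11] tolerate adversarial noise $\varepsilon/n$ with $n^3/\varepsilon^2$ queries, up to logarithms. Their bounds for heavy tails are at least quadratic in $n$. We know of no earlier method for non-smooth losses on the simplex that tolerates dimension-free noise in $\mathrm{poly}(n,1/\varepsilon)$ rounds.

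### 1.3 Our contributions and related works

We propose Reflected INF-clip and bound its regret on every polytope in terms of the diameter and the number of vertices (Theorem 1). For the simplex with $n\ge\varepsilon^{-2}$ we prove the following.

- A horizon linear in $n$ is possible up to noise of order $\varepsilon^3$, and not beyond. Above this level, the exponent of $n$ grows in proportion to $\Delta/\varepsilon^3$ (Theorem 2).
- Below this level, the optimal horizon is $\Theta(n\varepsilon^{2-3r})$. A learner confined to the simplex needs $\Omega((n/\varepsilon)^r)$ rounds (Theorem 3).
- These results require regularity of the mean loss only. If each realization is regular, as assumed in [3], the horizon improves to $n\varepsilon^{-2-r}$. For the radius $\tau\asymp\varepsilon$ used in [3], this is sharp up to a logarithm (Theorem 4).

| Method | Queries | Admissible noise | Rounds |
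|---|---|---|---|
| Dorn et al. [3], regular realizations | near the simplex | $\varepsilon^2/\sqrt n$ | $n^{r/2}\varepsilon^{-2r}$ |
| Obozov et al. [11], fixed loss, $\alpha=1$ | inside | $\varepsilon/n$ | $n^3\varepsilon^{-2}$ |
| Search over Maurey's net | inside | $\varepsilon$ | $n^{O(1/\varepsilon^2)}$ |
| This work | near the simplex | $\varepsilon^3$ | $\Theta(n\varepsilon^{2-3r})$ |
| This work, regular realizations | near the simplex | $\varepsilon^3$ | $n\varepsilon^{-2-r}$ |
| This work, $n\ge\varepsilon^{-3}$, $1\le K\lesssim\varepsilon^{-2}$ | near the simplex | $K\varepsilon^3$ | $n^{\Theta(K)}$ |

*Table 1. Bounds for unit Lipschitz constant and unit moments. Logarithms are omitted outside $\Theta(\cdot)$.*

Several ingredients are borrowed. Averaging sampled vertices is Maurey's method, and our estimator is a score-function estimator [12]. Thresholds that depend on an arm's probability appear in [2]. The lower bounds use rare large observations as in [1], and hide an instance behind a reference function as in [6]. The new ingredients are the reflection inequality (Lemma 2) and the functions that show it is sharp (Lemma 4).

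### 1.4 Paper organization

Section 2 describes the model and the clipped update. Section 3 presents and analyzes the algorithm. Section 4 states the results for the simplex, and Section 5 contains their proofs.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\triangle_n$ for the probability simplex. The vector $\mathbf 1_J$ is the indicator of $J\subset[n]$, and $\mathbf 1=\mathbf 1_{[n]}$. The positive and negative parts of $z$ are $z^+,z^-\ge0$. Vector inequalities are coordinatewise.

For a scalar or vector $w$, let $\mathrm{clip}(w,\lambda)=w\min\{1,\lambda/\|w\|\}$. Throughout, $r=(1+\alpha)/\alpha\ge2$. The positive constants $c,C$ depend only on $\alpha$ and may change between occurrences.

### 2.2 Non-linear MAB problem

Let $\mathcal S=\mathrm{conv}\{v_1,\dots,v_n\}\subset\mathbb R^d$ have diameter at most $D$, and write $Vx=\sum_i x_iv_i$. Let $\mathcal S_\tau$ be the set of points within distance $\tau$ of $\mathcal S$.

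In round $t$, an adversary who knows the past chooses functions $l_t(\cdot,\cdot)$ and $\delta_t(\cdot)$. The learner plays $z_t\in\mathcal S_\tau$ and observes
$$\phi_t=l_t(z_t,\xi_t)+\delta_t(z_t),$$
where $\xi_t$ is fresh randomness. The symbol $\mathbb E_t$ denotes expectation given the past and the adversary's choice in round $t$.

**Assumption 1 (Regular mean).** The function $l_t(z)=\mathbb E_\xi l_t(z,\xi)$ is convex and $M$-Lipschitz on $\mathcal S_\tau$.

**Assumption 2 (Heavy tails).** $\mathbb E_\xi|l_t(z,\xi)|^{1+\alpha}\le B^{1+\alpha}$ on $\mathcal S_\tau$.

**Assumption 3 (Adversarial noise).** $|\delta_t(z)|\le\Delta$ on $\mathcal S_\tau$.

The Lipschitz model of [3] strengthens Assumption 1 as follows. We impose this only where stated.

**Assumption 4 (Regular realizations).** Each $l_t(\cdot,\xi)$ is convex and $M(\xi)$-Lipschitz on $\mathcal S_\tau$, with $\mathbb E M(\xi)^{1+\alpha}\le M^{1+\alpha}$.

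The average pseudo-regret is
$$\overline{\mathcal R}_T=\max_{u\in\mathcal S}\frac1T\,\mathbb E\sum_{t=1}^T\big(l_t(z_t)-l_t(u)\big).$$
Let $T^*(\varepsilon)$ be the least $T$ for which some learner, knowing the parameters, guarantees $\overline{\mathcal R}_T\le\varepsilon$ under Assumptions 1–3.

### 2.3 The clipped INF update

The Tsallis prox-function $-2\sum_i\sqrt{x_i}$ has Bregman divergence
$$\mathcal B(y,x)=\sum_i\frac{(\sqrt{y_i}-\sqrt{x_i})^2}{\sqrt{x_i}}.$$
Given a scale $G>0$, put $\Lambda=GT^{1/(1+\alpha)}$ and $\mu=\sqrt n/(2\Lambda)$. Start from $x_1=\mathbf 1/n$. On receiving $g_t\in\mathbb R^n$, set
$$\lambda_{t,i}=\frac{\Lambda}{\sqrt{nx_{t,i}}},\qquad \hat g_{t,i}=\mathrm{clip}(g_{t,i},\lambda_{t,i}),\qquad x_{t+1}=\arg\min_{x\in\triangle_n}\big[\mu\langle\hat g_t,x\rangle+\mathcal B(x,x_t)\big].\tag{1}$$
All iterates have positive coordinates. The following bound is a standard mirror descent computation, written for signed inputs.

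**Lemma 1.** *Suppose that $(nx_{t,i})^{\alpha/2}\,\mathbb E_t|g_{t,i}|^{1+\alpha}\le G^{1+\alpha}$ for all $t,i$. Then, for every $u\in\triangle_n$,*
$$\frac1T\,\mathbb E\sum_{t=1}^T\langle g_t,x_t-u\rangle\le7GT^{-1/r}.$$

*Proof.* The hypothesis says that
$$\lambda_{t,i}^{-\alpha}\,\mathbb E_t|g_{t,i}|^{1+\alpha}\le\Lambda/T.\tag{2}$$
The optimality condition for $x_{t+1}$ gives
$$\langle\hat g_t,x_t-u\rangle\le\frac{\mathcal B(u,x_t)-\mathcal B(u,x_{t+1})}{\mu}+\sup_{y\ge0}\Big[\langle\hat g_t,x_t-y\rangle-\frac{\mathcal B(y,x_t)}{\mu}\Big].$$
The first term sums to at most $\mathcal B(u,x_1)/\mu\le2\sqrt n/\mu=4\Lambda$.

The supremum splits over coordinates. Put $a=\mu\hat g_{t,i}\sqrt{x_{t,i}}\in[-\frac12,\frac12]$ and $y_i=s^2x_{t,i}$. Coordinate $i$ contributes
$$\frac{\sqrt{x_{t,i}}}{\mu}\sup_{s\ge0}\big[a(1-s^2)-(1-s)^2\big]=\frac{\sqrt{x_{t,i}}}{\mu}\cdot\frac{a^2}{1+a}\le\frac{x_{t,i}\hat g_{t,i}^2}{\lambda_{t,i}}\le x_{t,i}\lambda_{t,i}^{-\alpha}|g_{t,i}|^{1+\alpha}.$$
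By (2), these terms have total expectation at most $\Lambda$.

Finally, $|g_{t,i}-\hat g_{t,i}|\le\lambda_{t,i}^{-\alpha}|g_{t,i}|^{1+\alpha}$ and $\|x_t-u\|_1\le2$. Replacing $\hat g_t$ by $g_t$ therefore costs at most $2\Lambda$ in total. The sum of the three bounds is $7\Lambda=7GT^{1-1/r}$. ∎

## 3 Reflected INF-clip for non-linear heavy-tailed multi-armed bandits

The algorithm samples $m$ arms and moves away from their average. If the observed loss is large, it gives these arms more weight.

> **Algorithm 1. Reflected INF-clip**
>
> **Require:** horizon $T$, sample size $m$, reflection factor $\theta\in(0,1]$, scale $G$.
>
> Set $x_1=\mathbf 1/n$. For $t=1,\dots,T$:
> 1. Put $\pi_t=\frac12(x_t+\mathbf 1/n)$.
> 2. Draw $A_1,\dots,A_m$ independently from $\pi_t$. Let $\hat\pi_t$ be their empirical distribution, and put $\zeta_t=V(\pi_t-\hat\pi_t)$.
> 3. Play $z_t=Vx_t+\mathrm{clip}(\theta\zeta_t,\tau)$ and observe $\phi_t$.
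> 4. Put $g_{t,i}=\phi_t\,(1-\hat\pi_{t,i}/\pi_{t,i})$ for all $i$, and compute $x_{t+1}$ by (1).

In the next two lemmas we fix a round, drop its index, and write $y=Vx+\theta\zeta$ for the unclipped point.

**Lemma 2 (Reflection inequality).** *Let $l$ be convex and $M$-Lipschitz on $\mathbb R^d$, and put $h_i=\mathbb E[l(y)\mid A_1=i]$. Then, for every $u\in\triangle_n$,*
$$\mathbb E\,l(y)-l(Vu)\le\frac m\theta\langle h,u-x\rangle+3M\,\mathbb E\|\zeta\|.$$

*Proof.* Choose a subgradient $w\in\partial l(y)$ as a function of $y$. Then $\|w\|\le M$, and $w$ is symmetric in $A_1,\dots,A_m$.

Replacing $A_1$ by $i$ moves $y$ by $\frac\theta m(v_{A_1}-v_i)$, and $h_i$ is the expected loss at the moved point. Convexity and then symmetry give
$$h_i-\mathbb E\,l(y)\ge\frac\theta m\,\mathbb E\langle w,v_{A_1}-v_i\rangle=\frac\theta m\,\mathbb E\langle w,V\hat\pi-v_i\rangle.$$
Average over $i$ with the weights $\pi'=\frac12(u+\mathbf 1/n)$. Since $\mathbb E\,l(y)=\langle h,\pi\rangle$ and $\pi'-\pi=\frac12(u-x)$, we obtain
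$$\frac m\theta\langle h,u-x\rangle\ge\mathbb E\langle w,Vx-Vu-2\zeta\rangle=\mathbb E\langle w,y-Vu\rangle-(2+\theta)\,\mathbb E\langle w,\zeta\rangle.$$
It remains to use $\langle w,y-Vu\rangle\ge l(y)-l(Vu)$. ∎

The direction of the move matters. If we moved towards the sample, convexity would bound the comparator's term from the wrong side. The lemma does not claim that $h$ approximates a gradient, and it needs no smoothing of $l$.

**Lemma 3.** *For every $i$, we have $\mathbb E[\|\zeta\|\mid A_1=i]\le D/\sqrt m$. If $\tau\ge\theta D(1+\sqrt{\ln m})/\sqrt m$, then also*
$$\mathbb E\big[\|y-z\|\mid A_1=i\big]\le\theta Dm^{-3/2}.$$

*Proof.* We have $\zeta=\frac1m\sum_j(V\pi-v_{A_j})$, and $\|V\pi-v_{A_j}\|\le D$. Given $A_1$, the other terms are independent and centered. Hence the conditional second moment of $\|\zeta\|$ is at most $D^2/m$.

Changing one sample changes $\|\zeta\|$ by at most $D/m$. The bounded differences inequality gives
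$$\mathbb P\big(\|\zeta\|>(1+s)D/\sqrt m\ \big|\ A_1=i\big)\le e^{-2s^2},\qquad s\ge0.$$
Since $\|y-z\|=(\theta\|\zeta\|-\tau)^+$, its conditional mean is at most
$$\frac{\theta D}{\sqrt m}\int_{\sqrt{\ln m}}^\infty e^{-2s^2}\,ds\le\theta Dm^{-3/2}.\qquad∎$$

We will also run the algorithm on modified observations, so we state its guarantee under a more general feedback condition:
$$\big|\mathbb E_t[\phi_t\mid A_1,\dots,A_m]-l_t(z_t)-b_t(z_t)\big|\le\Delta,\qquad\mathbb E_t\big[|\phi_t|^{1+\alpha}\mid A_1,\dots,A_m\big]\le\sigma^{1+\alpha}.\tag{3}$$
Here $b_t$ is a $\kappa$-Lipschitz function fixed before the draws of round $t$. Assumptions 2 and 3 give (3) with $b_t=0$, $\kappa=0$ and $\sigma=B+\Delta$.

**Theorem 1.** *Let Assumption 1 and (3) hold, with $\tau>0$. For any integer $m\ge1$, run Algorithm 1 with*
$$\theta=\min\Big\{1,\frac{\tau\sqrt m}{D(1+\sqrt{\ln m})}\Big\},\qquad G=2\sigma\Big(\frac nm\Big)^{1/r}.$$
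*Then*
$$\overline{\mathcal R}_T\le\frac{6MD}{\sqrt m}+\kappa D+\frac{2m\Delta}{\theta}+\frac{14m\sigma}{\theta}\Big(\frac n{mT}\Big)^{1/r}.\tag{4}$$

*Proof.* Extend $l_t$ to $\mathbb R^d$ by $y\mapsto\min_{z\in\mathcal S_\tau}[l_t(z)+M\|y-z\|]$. The extension is convex and $M$-Lipschitz. Define $h$ as in Lemma 2, and put $\bar b_i=\mathbb E_t[b_t(z_t)\mid A_1=i]$.

By (3), Lemma 3 and the symmetry of $z_t$ in the samples,
$$\mathbb E_tg_{t,i}=\mathbb E_t\phi_t-\frac1m\sum_{j=1}^m\mathbb E_t[\phi_t\mid A_j=i]=\mathbb E_t\phi_t-h_i-\bar b_i-e_i,$$
where $|e_i|\le\Delta+M\theta Dm^{-3/2}$. Clipping is non-expansive, so $|\bar b_i-\bar b_{i'}|\le\kappa\theta D/m$ for all $i,i'$. For $u\in\triangle_n$, the coordinates of $u-x_t$ sum to zero. Therefore
$$\langle h,u-x_t\rangle\le\langle\mathbb E_tg_t,x_t-u\rangle+\frac{\kappa\theta D}m+2\Delta+2M\theta Dm^{-3/2}.$$
Insert this into Lemma 2, and use Lemma 3 to pass from $y$ to $z_t$:
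$$\mathbb E_tl_t(z_t)-l_t(Vu)\le\frac{6MD}{\sqrt m}+\kappa D+\frac{2m\Delta}\theta+\frac m\theta\langle\mathbb E_tg_t,x_t-u\rangle.\tag{5}$$

It remains to check the hypothesis of Lemma 1. The variable $W=1-\hat\pi_{t,i}/\pi_{t,i}$ satisfies $\mathbb E_t|W|\le2$ and $\mathbb E_tW^2\le1/(m\pi_{t,i})$. Hölder's inequality gives $\mathbb E_t|W|^{1+\alpha}\le2^{1-\alpha}(m\pi_{t,i})^{-\alpha}$. Also $\pi_{t,i}\ge\sqrt{x_{t,i}/n}$ by the AM–GM inequality. Thus
$$(nx_{t,i})^{\alpha/2}\,\mathbb E_t|g_{t,i}|^{1+\alpha}\le2\sigma^{1+\alpha}(n/m)^\alpha\le G^{1+\alpha}.$$
Average (5) over $t$ and apply Lemma 1. ∎

The ambient dimension does not appear in (4), and the term with $\Delta$ does not depend on $n$.

## 4 Sharp bounds on the simplex

### 4.1 Setting

From now on $\mathcal S=\triangle_n$, so we may take $D=\sqrt2$. Put
$$\eta=\frac\varepsilon M,\qquad K=\frac{M^2\Delta}{\varepsilon^3},\qquad\tau_\varepsilon=\eta\sqrt{\ln(1/\eta)},\qquad\vartheta=\min\Big\{1,\frac\tau{\tau_\varepsilon}\Big\}.$$
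All results in this section assume that
$$B\ge M,\qquad0\le\tau\le1,\qquad\eta\le\eta_0,\qquad n\ge\eta^{-2},$$
where $\eta_0>0$ is a small constant depending only on $\alpha$.

### 4.2 Adversarial noise

**Theorem 2.**

*(a) If $\tau>0$ and $K\le c\vartheta$, then Algorithm 1 gives*
$$T^*(\varepsilon)\le Cn\eta^2\Big(\frac B{\vartheta M\eta^3}\Big)^r.$$

*(b) If $\tau\ge\tau_\varepsilon$ and $\Delta\le\varepsilon/16$, then $T^*(\varepsilon)\le(B/M)^r\,n^{C(1+K)}$.*

*(c) If $\Delta\le\varepsilon$ and $k=\lfloor2^{-15}K\rfloor\ge1$, then $T^*(\varepsilon)>(n\eta^2)^{k+1}$. This holds even for one fixed deterministic loss and one fixed function $\delta$, and hence under Assumption 4.*

Take $\tau\ge\tau_\varepsilon$. By (a), the horizon is at most linear in $n$ when $\Delta\le c\,\varepsilon^3/M^2$. By (c), it is at least quadratic in $n$ when $\Delta\ge2^{15}\varepsilon^3/M^2$. If in addition $n\ge\max\{\eta^{-3},B/M\}$, then (b) and (c) give
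$$T^*(\varepsilon)=n^{\Theta(M^2\Delta/\varepsilon^3)}\qquad\text{for}\qquad\frac{2^{15}\varepsilon^3}{M^2}\le\Delta\le\frac\varepsilon{16}.$$
At the upper end of this range, the exponent is of the same order as for exhaustive search over Maurey's net.

### 4.3 Heavy tails

**Theorem 3.** *Even for one fixed loss and $\Delta=0$,*
$$T^*(\varepsilon)\ge c\min\Big\{n\eta^2\Big(\frac B{M\eta^2\min\{\tau,\eta\}}\Big)^r,\ \Big(\frac{nB}\varepsilon\Big)^r\Big\},$$
*where the first entry is $+\infty$ if $\tau=0$.*

For $\tau\ge\eta$ the first entry is the smaller one, because $n\eta^2\ge1$. Together with Theorem 2(a), this determines the horizon up to constants:
$$T^*(\varepsilon)\asymp n\Big(\frac{M^2B^{1+\alpha}}{\varepsilon^{3+\alpha}}\Big)^{1/\alpha}\qquad\text{for }\tau\ge\tau_\varepsilon,\quad\Delta\le c\,\varepsilon^3/M^2.$$
For smaller $\tau$, the two bounds agree up to a factor $\ln^{r/2}(1/\eta)$ as long as the first entry is the smaller one.

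For $\tau=0$, at least $c(nB/\varepsilon)^r$ rounds are needed, so a horizon linear in $n$ requires leaving the simplex. We do not prove a matching upper bound in that case.

The instances behind Theorem 3 need not satisfy Assumption 4. Under that assumption, the dependence on $\varepsilon$ is milder when $\alpha<1$.

**Theorem 4.** *Let $T^{**}(\varepsilon)$ be the optimal horizon under Assumptions 1–4. If $\tau>0$ and $K\le c\vartheta$, then*
$$c\,\frac{B^2}{M^2}\,\eta^{-r}\min\Big\{\frac n{\tau^2},n^2\Big\}\le T^{**}(\varepsilon)\le C\,\frac{B^2}{M^2}\cdot\frac n{\vartheta^2\eta^{r+2}}.$$

For the radius $\tau=\varepsilon/(8M)$ chosen in [3], both sides are of order $n(B/M)^2\eta^{-r-2}$, up to a factor $\ln(1/\eta)$.

Each of our lower bounds applies to every round separately. They therefore also hold for optimization, where only the final point is judged.

## 5 Missing proofs of the simplex section

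### 5.1 Upper bounds

We use the following consequence of the definition of $\theta$ and of $\eta\le\eta_0$:
$$\frac D{\sqrt m}\le\frac\eta{24}\ \text{ and }\ m\le\frac{1153}{\eta^2}\qquad\Longrightarrow\qquad\frac{6MD}{\sqrt m}\le\frac\varepsilon4\ \text{ and }\ \theta\ge\vartheta.\tag{6}$$
In each proof below $\Delta\le\varepsilon\le B$, so the original observations satisfy (3) with $\sigma=2B$ and $\kappa=0$.

**Proof of Theorem 2(a).** Take $m=\lceil1152/\eta^2\rceil$, so that (6) applies. The third term of (4) is at most $2306K\varepsilon/\vartheta\le\varepsilon/4$. The last term is at most $\varepsilon/4$ once
$$T\ge\frac nm\Big(\frac{56\,m\sigma}{\vartheta\varepsilon}\Big)^r.\tag{7}$$
This is the claimed order. ∎

**Proof of Theorem 2(b).** We cover the simplex by polytopes of small diameter and run one copy of Algorithm 1 on each. By increasing $\Delta$, we may assume that $K\ge1$. Put
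$$m=\Big\lfloor\frac\varepsilon{16\Delta}\Big\rfloor,\qquad k=\Big\lceil\frac{1152}{m\eta^2}\Big\rceil,\qquad N=(n+1)^k,\qquad\omega=\frac\eta{16}.$$
Then $1/(32K\eta^2)\le m\le\eta^{-2}$ and $k\le CK$.

For $a\in\mathbb Z_{\ge0}^n$, consider the cell $\mathcal S^a=\{x\in\triangle_n:a\le kx\le a+\mathbf 1\}$. The non-empty cells cover $\triangle_n$. They have $\|a\|_1\le k$, so there are at most $N$ of them.

The vertices of $\mathcal S^a$ are the points $(a+\mathbf 1_J)/k$ with $|J|=k-\|a\|_1$. Hence each cell has at most $N$ vertices and diameter at most $\sqrt{2/k}$. With this value of $D$, (6) applies and $\theta=1$.

A master keeps a distribution $p_t$ over the cells. In round $t$:

1. Each copy $a$ proposes a point $z_t^a$.
2. The master independently draws $a_t$ from $\nu_t=(1-\omega)p_t+\omega\cdot\mathrm{Uniform}$ and plays $z_t^{a_t}$.
3. Each copy $a$ receives $\phi_t^a=\phi_t\,\mathbb 1\{a_t=a\}/\nu_{t,a}$.
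4. The master applies (1) to the vector $(\phi_t^a)_a$.

Since $\nu_{t,a}\ge\omega/N$, each copy satisfies (3) with the same $\Delta$, with $\kappa=0$, and with $\sigma'=2BN/\omega$ in place of $\sigma$. The master satisfies the hypothesis of Lemma 1 with $G=\sigma'$, because $N^{\alpha/2}(N/\omega)^\alpha\le(N/\omega)^{1+\alpha}$.

Put $L_{t,a}=\mathbb E_tl_t(z_t^a)$. Then $|\mathbb E_t\phi_t^a-L_{t,a}|\le\Delta$. The diameter of $\mathcal S_\tau$ is less than $4$, so $\mathbb E_tl_t(z_t)\le\langle p_t,L_t\rangle+4M\omega$. Apply Lemma 1 to the master, and Theorem 1 to a cell that contains the comparator:
$$\overline{\mathcal R}_T\le4M\omega+(2+2m)\Delta+\frac\varepsilon4+21m\sigma'\Big(\frac NT\Big)^{1/r}.$$
Each of the first two terms is at most $\varepsilon/4$. So is the last one when $T\ge N(84m\sigma'/\varepsilon)^r$. Finally, $m\sigma'/\varepsilon\le32(B/M)Nn^2$, which gives the claim. ∎

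**Proof of the upper bound in Theorem 4.** Feed Algorithm 1 with $\mathrm{clip}(\phi_t,\lambda)$, where $\lambda=B(6/\eta)^{1/\alpha}$. Put
$$b_t(z)=\mathbb E_\xi\big[\mathrm{clip}(l_t(z,\xi),\lambda)-l_t(z,\xi)\big].$$
Clipping is non-expansive, so the first condition in (3) holds.

Let $z_s=(1-s)z+sz'$. Differentiating along this segment and using the inequalities of Hölder and Markov, we get
$$|b_t(z)-b_t(z')|\le\|z-z'\|\int_0^1\mathbb E_\xi\big[M(\xi)\,\mathbb 1\{|l_t(z_s,\xi)|\ge\lambda\}\big]\,ds\le M(B/\lambda)^\alpha\|z-z'\|.$$
Thus we may take $\kappa=\varepsilon/6$, and $\kappa D\le\varepsilon/4$.

The clipped observation has conditional second moment at most $\sigma^2=\lambda^{1-\alpha}(2B)^{1+\alpha}\le CB^2\eta^{2-r}$. Apply Theorem 1 with moment order $2$ and $m=\lceil1152/\eta^2\rceil$. As in the proof of Theorem 2(a), it suffices that (7) holds with this $\sigma$ and with exponent $2$ in place of $r$. This is the claimed bound. ∎

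### 5.2 Hard functions

Write $\mathrm{dist}(z)$ for the distance from $z$ to $\triangle_n$. Comparing $z$ with its projection gives
$$\|z^-\|\le\mathrm{dist}(z),\qquad\|z^+\|_1\le1+\sqrt n\,\mathrm{dist}(z).$$
If $I\subset[n]$ is a uniformly random set of size $s$, Maclaurin's inequality gives
$$\mathbb E\min_{i\in I}(z_i^+)^s\le\mathbb E\prod_{i\in I}z_i^+\le\Big(\frac{1+\sqrt n\,\mathrm{dist}(z)}n\Big)^s.\tag{8}$$

Fix integers $1\le j\le s\le n$. Put $\beta=32\eta$ and $\gamma=\beta s/j$, and assume that $j\gamma^2\le1$. Below, $I$ has size $s$, and $J$ ranges over the subsets of $I$ of size $j$. Define
$$f_J(z)=\max\{-\langle g,z\rangle:\ g\ge\gamma\mathbf 1_J,\ \|g\|\le1\},\qquad f_0(z)=\sqrt{1-j\gamma^2}\,\|z^-\|,$$
$$F_I=\max\Big\{\max_Jf_J,\ 2\,\mathrm{dist}-\beta\Big\},\qquad F_0=\max\{f_0,\ 2\,\mathrm{dist}-\beta\}.$$

**Lemma 4.** *The functions $F_I$ and $F_0$ are convex, $2$-Lipschitz, and bounded by $2$ in absolute value on $\mathcal S_1$. Moreover:*

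1. *$F_0\ge0$ and $F_I\ge-\beta=F_I(\mathbf 1_I/s)$.*
2. *If $\mathrm{dist}(z)\ge\beta$, then $F_I(z)=F_0(z)$. Otherwise both values lie in $[-\beta,\beta]$.*
3. *For every $z$,*
$$-\gamma\min_J\sum_{i\in J}z_i^+\le F_I(z)-F_0(z)\le\min\Big\{j\gamma^2\|z^-\|,\ \gamma\max_J\sum_{i\in J}z_i^-\Big\}.$$

*Proof.* The functions $f_J$, $f_0$ and $\mathrm{dist}$ are convex and $1$-Lipschitz. Both $f_J(z)$ and $f_0(z)$ are at most $\|z^-\|\le\mathrm{dist}(z)$. For $z\ge0$ we have $f_J(z)=-\gamma\sum_{i\in J}z_i$. These facts give everything except item 3.

For the lower bound in item 3, let $g$ be the coordinatewise maximum of $\gamma\mathbf 1_J$ and $\sqrt{1-j\gamma^2}\,z^-/\|z^-\|$. If $z^-=0$, let $g=\gamma\mathbf 1_J$. This vector is feasible and agrees with $\gamma\mathbf 1_J$ on the support of $z^+$. Hence $f_J(z)\ge f_0(z)-\gamma\sum_{i\in J}z_i^+$.

For the upper bound, first note that $f_J(z)\le\|z^-\|\le f_0(z)+j\gamma^2\|z^-\|$. Next, any feasible $g$ has the form $\gamma\mathbf 1_J+g'$ with $g'\ge0$ and $\|g'\|^2\le1-j\gamma^2$. Hence $f_J(z)\le f_0(z)+\gamma\sum_{i\in J}z_i^-$.

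Now maximize over $J$. The resulting lower bound on the difference is non-positive and the upper bound is non-negative. Both therefore survive taking the maximum with the common function $2\,\mathrm{dist}-\beta$. ∎

### 5.3 Lower bounds

In all three proofs, $I$ is uniformly random. We show that the regret of each round, averaged over $I$, exceeds $\varepsilon$. Some fixed $I$ then has $\overline{\mathcal R}_T>\varepsilon$.

In the first two proofs the mean loss is $l_I=\frac M4F_I$, and we put $l_0=\frac M4F_0$. The regret of a point $z$ is $\frac M4(F_I(z)+\beta)\ge0$. Let $z_1^0,\dots,z_T^0$ be the points that the learner plays, with the same internal randomness, when it receives exact values of $l_0$. These reference points are independent of $I$.

**Proof of Theorem 2(c).** Take $j=k$ and $s=2k$, so $\gamma=2\beta$. The definition of $k$ gives $Mk\beta^3\le\Delta\le\varepsilon$, and hence $k\beta^2\le1/32$. In particular, $j\gamma^2\le1$ and $s\le n$.

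Call $z$ *revealing* if $|F_I(z)-F_0(z)|>4k\beta^3$. Let $l_t(z,\xi)=l_I(z)$. Put $\delta=l_0-l_I$ at non-revealing points and $\delta=0$ elsewhere. Assumptions 1–4 hold.

Suppose that $z$ is revealing. By Lemma 4, $\mathrm{dist}(z)<\beta$ and $F_I(z)-F_0(z)\le4k\beta^3$. So $F_I(z)-F_0(z)<-4k\beta^3$, and item 3 implies that every $J$ has $\sum_{i\in J}z_i^+>2k\beta^2$. Thus at least $k+1$ elements of $I$ belong to
$$H=\{i:z_i>2\beta^2\}.$$

Write $z=x+w$ with $x\in\triangle_n$ and $\|w\|<\beta$. Each $i\in H$ has $x_i>\beta^2$ or $w_i>\beta^2$, so $|H|\le2\beta^{-2}$. Therefore, for every fixed $z$,
$$\mathbb P(z\text{ is revealing})\le\binom{2k}{k+1}\Big(\frac2{n\beta^2}\Big)^{k+1}\le(128\,n\eta^2)^{-(k+1)}.$$

Let $T\le(n\eta^2)^{k+1}$. With probability at least $1/2$, no reference point is revealing. On this event the actual run coincides with the reference run, and $F_I(z_t)\ge-4k\beta^3\ge-\beta/8$ for all $t$. The expected regret of each round is at least $\frac12\cdot\frac M4\cdot\frac{7\beta}8>\varepsilon$. ∎

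**Proof of Theorem 3.** Take $j=1$ and $s=\lceil r\rceil$, so $\gamma=s\beta\le1$. Put $\rho=\min\{\tau,\beta\}$.

Fix $z\in\mathcal S_\tau$. By Lemma 4, either $F_I(z)=F_0(z)$ for all $I$, or $\mathrm{dist}(z)\le\rho$. In the second case, item 3 and $r\ge2$ give
$$|F_I(z)-F_0(z)|^r\le(\gamma^2\rho)^{r-2}\gamma^2\sum_{i\in I}(z_i^-)^2+\gamma^r\min_{i\in I}(z_i^+)^r.$$
The first term has expectation at most $s(\gamma^2\rho)^r/(n\gamma^2)$. By (8) and Jensen's inequality, the second has expectation at most $(\gamma/n+\gamma\rho/\sqrt n)^r$. Also $(\gamma\rho/\sqrt n)^r=(\gamma^2\rho)^r(n\gamma^2)^{-r/2}$, and $n\gamma^2\ge1$. Thus, in both cases,
$$\mathbb E|F_I(z)-F_0(z)|^r\le C\Big[\frac{(\gamma^2\rho)^r}{n\gamma^2}+\Big(\frac\gamma n\Big)^r\Big].\tag{9}$$

Let $\Gamma=l_I-l_0$ and $q(z)=(2|\Gamma(z)|/B)^r$. Item 2 of Lemma 4 shows that $q\le1$. For $\xi$ uniform on $[0,1]$, define
$$l(z,\xi)=l_0(z)+\frac{\Gamma(z)}{q(z)}\,\mathbb 1\{\xi<q(z)\},$$
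where the last term is zero if $q(z)=0$. The mean is $l_I(z)$. Each of the two terms has $L_{1+\alpha}$ norm at most $B/2$, so Assumptions 1 and 2 hold.

Suppose that $T$ is below the bound in the theorem, with $c$ small enough. Then (9) gives $\sum_t\mathbb E\,q(z_t^0)\le1/4$. Hence, with probability at least $3/4$, we have $\xi_t\ge q(z_t^0)$ for all $t$, and the two runs coincide.

For each $t$, Lemma 4, Markov's inequality and (8) give
$$\mathbb P\big(F_I(z_t^0)<-\beta/2\big)\le\mathbb P\Big(\min_{i\in I}(z_{t,i}^0)^+>\frac1{2s}\Big)\le\frac{2s(1+\sqrt n)}n\le\frac14.$$
The last step uses $n\ge\eta_0^{-2}$. The expected regret of round $t$ is therefore at least $\frac12\cdot\frac M4\cdot\frac\beta2=2\varepsilon$. ∎

**Proof of the lower bound in Theorem 4.** Let $|I|=2$ and $\gamma=64\eta\le1$, and write $\underline z=\min_{i\in I}z_i$. Let $\xi=(\chi,Z)$, where $\chi\sim\mathrm{Bernoulli}(\gamma^r)$ and $Z\sim\mathcal N(0,1)$ are independent. Define
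$$l(z,\xi)=\tfrac14\big[M\,\mathrm{dist}(z)+\gamma^{1-r}\chi\,(BZ-M\underline z)\big].$$
Every realization is convex. The variable $\gamma^{1-r}\chi$ has $L_{1+\alpha}$ norm $1$, and $|\underline z|\le2$ on $\mathcal S_1$. Hence Assumptions 1–4 hold with $\delta=0$.

The regret of $z$ against $\mathbf 1_I/2$ is
$$\frac M4\Big[\mathrm{dist}(z)+\gamma\Big(\frac12-\underline z\Big)\Big].$$
It is non-negative because $\underline z\le\frac12+\mathrm{dist}(z)$. It is at least $M\gamma/16$ when $\underline z\le1/4$.

For the reference model, delete the term $M\underline z$. Conditioning on $\chi$ shows that the Kullback–Leibler divergence between the reference and actual observations at $z$ is at most $\gamma^rM^2\underline z^2/(2B^2)$. For fixed $z\in\mathcal S_\tau$, (8) gives
$$\mathbb E\,\underline z^2\le\mathbb E\sum_{i\in I}(z_i^-)^2+\mathbb E\prod_{i\in I}z_i^+\le\frac{4\tau^2}n+\frac2{n^2}.\tag{10}$$

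In the reference model the played points are independent of $I$. Suppose that $T$ is below the claimed bound, with $c$ small enough. By the chain rule, (10) and Pinsker's inequality, the total variation distance between the two runs, averaged over $I$, is at most $1/4$.

By (10), the reference probability of $\underline z_t>1/4$ is at most $96/n\le1/4$. So in the actual run $\underline z_t\le1/4$ with probability at least $1/2$. The expected regret of each round is at least $M\gamma/32=2\varepsilon$. ∎
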